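# A One-Step Argument for the Polytope Theorem on Interval-Based Probabilities

Claude

*Autonomous unpublished manuscript*

A basic operation on imprecise probabilities is to mix several sets of distributions with coefficients known only to lie in given closed intervals. Ha, Doan, Vu, and Haddawy proved that this operation, the *cc-operator*, maps polytopes to polytopes, and hence that their pcc-trees represent exactly the polytopes of distributions on a finite sample space. In this paper we prove their theorem from the definition of convexity by repeating a single step, the transfer of weight between two terms of a sum. The same argument shows that the cc-operator commutes with convex hull, and it gives an explicit generating set. As an application, we show that a pcc-tree with $N$ nodes represents a polytope with at most $\gamma^{N-1}$ vertices, where $\gamma=218790^{1/17}\approx 2.061$. This bound is attained when $N\equiv 1 \pmod{17}$ and the sample space is large enough.

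**Keywords:** Probability intervals, cc-operator, polytopes, pcc-trees.

## 1. INTRODUCTION

Probability intervals are used when exact probabilities are unavailable, for example in uncertain reasoning [4], in Bayesian networks [12], and in planning with abstract actions [9]. Computations in these areas repeatedly form mixtures with interval coefficients. Ha, Doan, Vu, and Haddawy [8] studied this operation under the name *cc-operator*. Their central structural result, Theorem 6.1,[^1] says that it preserves polytopes. It follows that the trees built from the operator, called *pcc-trees*, describe exactly the polytopes in the probability simplex.

The proof in [8] has three ingredients. A separate theorem on convex hulls (their Theorem 2.2) shows that the mixture set is convex. The optimality of a greedy knapsack algorithm shows that finitely many of its points suffice to maximize all linear functions. A quoted lemma from convex geometry then shows that these points generate the set.

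In this paper we replace all three ingredients with one induction. We write a point of the mixture set as a weighted sum and transfer weight between two terms, as far as possible in each direction. The point then lies between two points with simpler sums. The proof quotes no theorem and uses no optimization, separation, compactness, or rank argument. Theorem 2.2 of [8], previously a prerequisite, becomes a one-line consequence. The transfer step itself is classical, and we give its sources in Section 3.

We proceed as follows. Section 2 fixes the definitions. In Section 3 we prove the polytope theorem and compare the proof with the other available approaches. In Section 4 we turn to pcc-trees, where the generating set lets us prove, and then sharpen, a vertex bound that [8] states without proof.

[^1]: Theorem numbers, and remarks about omitted proofs, refer to the manuscript version of [8].

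## 2. THE CC-OPERATOR AND ITS CORNERS

We first recall some terminology [7]. The *convex hull* $\mathrm{conv}(w)$ of $w\subseteq\Re^d$ is the set of finite convex combinations of points of $w$. A *polytope* is the convex hull of a finite, possibly empty, set. A *vertex* of a polytope is a point of it that does not lie strictly between two of its other points. A vertex of $\mathrm{conv}(w)$ necessarily belongs to $w$.

Throughout, $\vec\Lambda=(\Lambda_1,\ldots,\Lambda_n)$ is a vector of closed intervals $\Lambda_i=[a_i,b_i]\subseteq[0,1]$. A vector $\vec\lambda$ is *admissible* if $\lambda_i\in\Lambda_i$ for all $i$ and $\sum_i\lambda_i=1$. A convex combination of admissible vectors is admissible.

**Definition 2.1** ([8]). The *cc-operator* sends sets $w_1,\ldots,w_n\subseteq\Re^d$ to
$$\vec\Lambda\otimes(w_1,\ldots,w_n)=\Big\{\sum_{i=1}^n\lambda_ix_i \;\Big|\; \vec\lambda\text{ is admissible},\ x_i\in w_i\Big\}.$$

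**Definition 2.2.** A coordinate $\lambda_i$ is *free* if $a_i<\lambda_i<b_i$. A *corner* is an admissible vector with at most one free coordinate.

Corners are familiar as the extreme distributions of a system of probability intervals [4,12]. We need only that they are finite in number.

**Fact 1.** *There are at most $n2^{n-1}$ corners.* Indeed, a corner has $n-1$ coordinates at endpoints, and these determine the remaining one.

## 3. THE CC-OPERATOR AND POLYTOPES

We now show that corners suffice to generate any mixture of convex hulls.

**Theorem 3.1.** For arbitrary sets $w_1,\ldots,w_n\subseteq\Re^d$, let
$$K=\vec\Lambda\otimes\big(\mathrm{conv}(w_1),\ldots,\mathrm{conv}(w_n)\big),\qquad D=\Big\{\sum_{i=1}^n\lambda_ix_i\;\Big|\;\vec\lambda\text{ is a corner},\ x_i\in w_i\Big\}.$$
Then $K=\mathrm{conv}(D)$.

*Proof.* We may assume that no $w_i$ is empty, since otherwise both sides are empty. A *loading* places finitely many positive weights in $n$ bins so that the vector $\vec\lambda$ of bin totals is admissible, and attaches each weight in bin $i$ to a point of $w_i$. Its *center* is the weighted sum of these points. The possible contributions of bin $i$ with total $\lambda_i$ form the set $\lambda_i\,\mathrm{conv}(w_i)$, so $K$ is exactly the set of centers.

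If we scale two loadings by $t$ and $1-t$, where $0<t<1$, and pool them bin by bin, we get a loading. Thus $K$ is convex. Since it contains $D$, it contains $\mathrm{conv}(D)$.

Conversely, we show that the center $y$ of any loading is in $\mathrm{conv}(D)$. Call a bin *free* if its total is free. We use induction on the *size* of the loading, defined as the number of weights plus the number of free bins. If each bin holds at most one weight and at most one bin is free, then $y\in D$.

Otherwise, choose two weights that lie in the same bin or in two different free bins. (A free bin has positive total, so it is not empty.) Let $p$ and $q$ be their points. Transfer weight from the first to the second until the first is used up and discarded, or some free bin stops being free. Only the totals of free bins can change, so the result is a loading of smaller size. Its center is $y+s(q-p)$ for some $s>0$. Transferring in the opposite direction instead gives a smaller loading with center $y-s'(q-p)$ for some $s'>0$. Both centers are in $\mathrm{conv}(D)$ by induction, and $y$ lies on the segment joining them. □

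The two theorems of Ha et al. follow at once.

**Corollary 3.2** ([8], Theorem 6.1). If $\Lambda_i\subseteq[0,1]$ are closed intervals and $w_i\subseteq\Re^d$ are polytopes, then so is $\vec\Lambda\otimes(w_1,\ldots,w_n)$ a polytope.

*Proof.* Apply Theorem 3.1 to finite sets generating the $w_i$. The resulting set $D$ is finite by Fact 1. □

**Corollary 3.3** ([8], Theorem 2.2; see also [9], Lemma 5). For arbitrary sets $w_i\subseteq\Re^d$,
$$\mathrm{conv}\big(\vec\Lambda\otimes(w_1,\ldots,w_n)\big)=\vec\Lambda\otimes\big(\mathrm{conv}(w_1),\ldots,\mathrm{conv}(w_n)\big).$$

*Proof.* Take convex hulls in $D\subseteq\vec\Lambda\otimes(w_1,\ldots,w_n)\subseteq K=\mathrm{conv}(D)$. □

**Example 3.4.** Take the intervals $[.2,.4]$, $[.2,.3]$, $[.4,.5]$ from Example 3.1 of [8], and put one weight in each bin: $(.3,.25,.45)$. Transfers between the first two bins give $(.25,.3,.45)$ and $(.35,.2,.45)$. Transfers between the first and third bins then give the corners $(.2,.3,.5)$, $(.3,.3,.4)$, $(.3,.2,.5)$, and $(.4,.2,.4)$. The original center is the average of the four resulting points of $D$.

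**Remark 3.5.** The closest alternative is the standard argument from linear programming. One assigns a weight variable to each vertex of each $w_i$, a linearization of the kind used in disjunctive programming [2]. This exhibits the mixture set as a linear image of a bounded polyhedron, and the Minkowski–Weyl theorem [7] says that a bounded polyhedron is a polytope. Ćurgus and Kołodziejczyk [5] argue in a similar way, by projecting a slice of a box, when each $w_i$ is a single point. That argument is short because the quoted theorem supplies the finite generating set. Our loadings are the same linearization, but the two-term transfer removes the need for the general theorem. It also applies to infinite $w_i$, which is what gives Corollary 3.3.

Bonchi, Sokolova, and Vignudelli ([3], Lemma 7) showed that mixing finitely generated convex sets of distributions respects convex unions and Minkowski combinations. This handles coefficient sets that are given by finitely many generators. For interval coefficients, one must also prove that the admissible vectors have such generators. Theorem 3.1 performs both tasks in the same step.

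That step is a two-coordinate form of the Carathéodory-type reduction of a feasible solution to basic solutions. It appears in sampling as the pivotal method of Deville and Tillé [6], and in optimization in the pipage rounding of Ageev and Sviridenko [1]. Our contribution is the observation that this step alone proves both theorems.

## 4. PCC-TREES AND THEIR VERTICES

In this section we apply Theorem 3.1 to trees. We first recover the characterization of pcc-trees and then count vertices.

### 4.1. THE SETS REPRESENTED BY PCC-TREES

Let $\Omega$ be a sample space with $d$ elements, and let $\mathcal S\subseteq\Re^d$ be the simplex of distributions on it. A *pcc-tree* [8] is a finite rooted tree with a closed subinterval of $[0,1]$ on each branch and a state of $\Omega$ at each leaf. A leaf represents the set consisting of the point mass at its state. An internal node represents $\vec\Lambda\otimes(w_1,\ldots,w_n)$, where the $w_i$ are represented by its children and the $\Lambda_i$ label the branches leading to them. The tree represents the set at its root.

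**Corollary 4.1** ([8]). A set is represented by a pcc-tree if and only if it is a polytope contained in $\mathcal S$.

*Proof.* Every represented set is such a polytope, by Corollary 3.2, the convexity of $\mathcal S$, and induction on depth. For the converse we use the construction of [8]. To represent $\mathrm{conv}\{P_1,\ldots,P_k\}$, give the root $k$ branches labeled $[0,1]$. Give its $j$th child one leaf for each state $s$, with the branch labeled $[P_j(s),P_j(s)]$. The empty set is represented by a single branch labeled $[0,0]$. □

### 4.2. THE NUMBER OF VERTICES

Ha et al. report that a pcc-tree with $N$ nodes has $O((2e^{1/e})^N)$ vertices, where $2e^{1/e}\approx2.889$. They omit the proof because of its complexity. With Theorem 3.1 it takes a few lines. If the children of a node have generating sets of sizes $g_1,\ldots,g_n$, and its intervals have $c$ corners, then the node has a generating set of size at most $c\,g_1\cdots g_n$. Induction on depth gives the following.

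**Fact 2.** *The number of vertices is at most the product, over all internal nodes, of their numbers of corners.*

A node with $n$ children contributes at most $n2^{n-1}\le(2e^{1/e})^n$, since $n\le e^{n/e}$. The numbers of children add up to $N-1$, which proves the reported bound.

To find the best base we need a sharper count of corners. This count is known: it is O'Neil's bound on the number of edges of a cube cut by a hyperplane [11], and the same number appears as a vertex bound in [5]. We include a proof by Lubell's chain-counting method [10].

**Lemma 4.2.** A vector of $n$ intervals has at most $c_n=n\binom{n-1}{\lfloor (n-1)/2\rfloor}$ corners.

*Proof.* Each of the $n!$ orderings of the indices defines a path from $(a_1,\ldots,a_n)$ to $(b_1,\ldots,b_n)$ that raises the coordinates one at a time in that order. Distinct points of a path have distinct coordinate sums, so a path contains at most one corner.

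Given a corner, choose $j$ such that no other coordinate is free. Let $U=\{i\ne j\mid\lambda_i=b_i\}$ and $k=|U|$. The corner lies on the path of every ordering that lists $U$ first and $j$ next. There are $k!\,(n-1-k)!\ge n!/c_n$ such orderings, so there are at most $c_n$ corners. □

**Theorem 4.3.** Let $\gamma=c_{17}^{1/17}=218790^{1/17}$. The polytope represented by a pcc-tree with $N$ nodes has at most $\gamma^{N-1}$ vertices. For every integer $h\ge0$ with $|\Omega|\ge16h+1$, some pcc-tree with $N=17h+1$ nodes attains this bound.

*Proof.* For the upper bound, by Fact 2 and Lemma 4.2 it suffices to show that $c_n\le\gamma^n$ for all $n\ge1$. The formula for $c_n$ gives, for $k\ge0$,
$$c_{2k+2}=2c_{2k+1},\qquad c_{2k+3}=\Big(4+\frac{2}{k+1}\Big)c_{2k+1}.$$
Since $2.06^{17}<218790<2.0615^{17}$, we have $4+\frac29<\gamma^2<4+\frac28$. Hence, along the odd integers, $c_n/\gamma^n$ increases up to $n=17$, where it equals $1$, and decreases afterwards. For even $n$ we get $c_n=2c_{n-1}\le2\gamma^{n-1}<\gamma^n$.

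For equality, take any tree with $h$ internal nodes, each having $17$ children. Assign distinct states to its $16h+1$ leaves, and label every branch $[\frac1{34},\frac3{34}]$. Each internal node then has $17\binom{16}{8}=c_{17}$ corners, namely the vectors with eight coordinates $\frac1{34}$, eight coordinates $\frac3{34}$, and one coordinate $\frac2{34}$.

Consider an internal node representing $K=\vec\Lambda\otimes(w_1,\ldots,w_{17})$, and let $\Omega_i$ be the set of states in the subtree of its $i$th child. These sets are disjoint. Hence a point $P=\sum_i\lambda_iP_i$ of $K$, with $P_i\in w_i$, determines both $\lambda_i=P(\Omega_i)>0$ and $P_i=P(\cdot\mid\Omega_i)$.

We claim that $P$ is a vertex whenever $\vec\lambda$ is a corner and each $P_i$ is a vertex of $w_i$. Suppose that $P=tP'+(1-t)P''$ with $P',P''\in K$ and $0<t<1$. The corresponding coefficients satisfy $\vec\lambda=t\vec\lambda'+(1-t)\vec\lambda''$. The three vectors agree in the sixteen coordinates where $\vec\lambda$ is at an endpoint, and hence also in the remaining one. Restricting to $\Omega_i$ and dividing by $\lambda_i$ gives $P_i=tP_i'+(1-t)P_i''$, so $P_i'=P_i''=P_i$. Thus $P'=P''=P$, which proves the claim.

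By induction on depth, the root has at least $c_{17}^{\,h}=\gamma^{N-1}$ vertices. □

The extremal trees use a sample space that grows with the tree. We have not determined the largest number of vertices when $\Omega$ is fixed and $N$ grows.
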